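# When Is the MML87 Codelength of Probabilistic PCA the Length of a Code?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Makalic and Schmidt select the number of principal components by comparing local minima of the Wallace–Freeman (MML87) codelength. We determine when these values are the lengths of a code. For $N$ observations of $K$ variables and a fixed rank $J$, Kraft's inequality fails at $JK^2/N=\log N+\log\log N+\beta^\ast$, with $\beta^\ast$ explicit. The singularities of the model are not the cause: in fixed dimension, MML87 pays the penalty prescribed by singular learning theory. We also show that the exact Bayes codelength under the same prior reduces to a Gaussian integral. This gives a closed form whose error vanishes as $K$ grows, at overfitted ranks and at all signal strengths.

## I. Introduction

Probabilistic principal component analysis (PCA) [2] explains the covariance of $K$ variables by $J<K$ latent directions and isotropic noise. The rows of the data matrix $\mathbf X\in\mathbb R^{N\times K}$ are independent, with
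$$
\mathbf x_i\sim\mathcal N(\boldsymbol\mu,\boldsymbol\Sigma),\qquad \boldsymbol\Sigma=\tau(\mathbf I_K+\mathbf B\mathbf B'),\qquad \mathbf B\in\mathbb R^{K\times J},\quad \tau=\sigma^2 . \tag{1}
$$
The eigenvalues $\rho_1\ge\rho_2\ge\cdots$ of $\mathbf B'\mathbf B$ are the signal-to-noise ratios.

Makalic and Schmidt [1] fit (1) by the MML87 approximation to minimum message length [3], with a matrix-variate Cauchy prior on $\mathbf B$. Their criterion is unbounded below near a vanishing loading. They therefore take its interior local minimum $I_{87}(\mathbf X)$ and choose the rank for which this value is smallest. The comparison treats $I_{87}$ as a message length, which requires Kraft's inequality $\int e^{-I_{87}}d\mathbf X\le1$. We ask whether the inequality holds, and how far $I_{87}$ is from the exact Bayes codelength. There are two reasons for doubt: the model is singular, and its dimension grows with $K$.

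Several approximations to the marginal likelihood of PCA are known. Minka [4] uses Laplace's method, and Hoyle [5] gives a saddle-point calculation for large $K$. Drton, McCormack and Windisch [6] obtain the fixed-dimensional asymptotics from singular learning theory [7], and leave open high-dimensional expansions in the presence of singularities. For given signal strengths, the integral over directions is known to exponential order [8], and more precisely for subcritical signals [9] and in the related spherical spin glass [10]. General guarantees for Laplace's method assume a nondegenerate mode and a squared dimension small relative to $N$ [11]. We know of no earlier evaluation of the Kraft sum of MML87 in growing dimension.

We prove the following results.

- We express the Kraft sum of $I_{87}$ as a $J$-dimensional integral, evaluate it asymptotically, and locate the point at which it exceeds one (Theorem 2).
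- In fixed dimension, $I_{87}$ is within $O_p(1)$ of the exact codelength even at overfitted ranks (Theorem 3).
- We give a finite-sample Gaussian representation of the exact codelength (Theorem 1). It yields a closed form with error $o_p(1)$ whenever $K\to\infty$, including at singular parameters (Theorem 4). This supplies the expansion sought in [6] for Cauchy and Gaussian loading priors.
- When $K/N\to\gamma>0$, MML87 undercharges every component by an amount linear in $N$. We find the selection thresholds of both criteria (Proposition 1).

Section II defines the two codelengths, and Section III treats the Kraft sum. Sections IV and V compare the codelengths in fixed and growing dimension, and Section VI discusses the results. The longer proofs are in the appendices.

## II. Codelengths for the PCA model

We use the prior of [1]. The mean has density $1/\Omega_\mu$ on a bounded set $\mathcal M$, the scale has density $1/(\Omega_\sigma\sigma)$ on a bounded set $\mathcal S$, and
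$$
\pi(\mathbf B)=c_{K,J}\,|\mathbf I_J+\mathbf B'\mathbf B|^{-(K+J)/2},\qquad c_{K,J}=\frac{\Gamma_J\{(K+J)/2\}}{\pi^{KJ/2}\,\Gamma_J(J/2)} . \tag{2}
$$
Write $\Omega=\Omega_\mu\Omega_\sigma$ and
$$
\begin{gathered}
n=N-1,\quad m=K-J,\quad a=n+K,\quad C=m+1,\quad g=C/a,\\
A=nK-Ja,\quad \nu=m(n-J)=A+J^2,\quad \gamma_N=K/n .
\end{gathered}\tag{3}
$$
Let $l_1>\cdots>l_K$ be the eigenvalues of $\mathbf W=\sum_i(\mathbf x_i-\bar{\mathbf x})(\mathbf x_i-\bar{\mathbf x})'$, and let $T=\sum_{k>J}l_k$. We assume $1\le J<K<n$ and $A>0$. The index $j$ runs over $1,\dots,J$. Limits are taken as $N\to\infty$ with $J$ fixed, and $\lesssim$ hides constants depending only on $J$.

### A. The MML87 codelength

The model has $P=K+Jm+J(J+1)/2+1$ parameters. Let $\epsilon_P=\frac P2\log(2\pi e\kappa_P)>0$, where $\kappa_P$ is the lattice quantisation constant. As in [1], we take $\epsilon_P=\frac12\log(\pi P)-\gamma_{\mathrm E}$ for $P>16$, where $\gamma_{\mathrm E}$ is Euler's constant. Put
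$$
D_0=\frac{\Gamma_J\{(K+J)/2\}}{2\Omega\,\pi^{nK/2}N^{K/2}\,\Gamma_J(J/2)^2},\qquad
D=2^{J/2}\Big(\frac{4\pi}{Nm}\Big)^{1/2}\Big(\frac{2\pi}{N}\Big)^{J(J+1)/4}\Big(\frac2N\Big)^{Jm/2}. \tag{4}
$$
Let $z_j$ be the fitted signal-to-noise ratios. After optimising the mean and the directions, the criterion of [1] is
$$
\epsilon_P-\log(D_0D)+\frac{nK}2\log(2\tau)+\frac T{2\tau}
+\frac12\sum_j\Big[(n+J-1)\log(1+z_j)+C\log z_j+\frac{l_j}{\tau(1+z_j)}\Big]. \tag{5}
$$
Its stationarity equations are
$$
l_j=\tau\lambda(z_j),\quad T=\tau t(\mathbf z),\qquad\text{where}\quad
\lambda(z)=(1+z)(a+C/z),\quad t(\mathbf z)=A-C\sum_jz_j^{-1}. \tag{6}
$$

For $\tau<l_J/(\sqrt a+\sqrt C)^2$, take the roots $z_j>\sqrt g$ of the first equation and set $H(\tau)=\tau t(\mathbf z)-T$. By [1, Lemma 1], $H$ is strictly concave, and an interior local minimum exists exactly when $H$ takes a positive value. This *regular solution* $\hat\tau$ is then the unique zero of $H$ with $H'>0$. Substituting (6) into (5) gives its codelength:
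$$
e^{-I_{87}}=e^{-\epsilon_P}D_0D\,(2e\hat\tau)^{-nK/2}\prod_j(1+z_j)^{-(n+J-1)/2}z_j^{-C/2}. \tag{7}
$$
Since $C/z_j<\sqrt{aC}$, for large $N$ we have
$$
\tau_0:=\frac TA<\hat\tau<\tau_1:=\frac{T}{A-J\sqrt{aC}} . \tag{8}
$$
Hence $l_J>(\sqrt a+\sqrt C)^2\tau_0$ is necessary for a regular solution. The same inequality with $\tau_1$ is sufficient, because it gives $H(\tau_1)>0$.

### B. The exact codelength

Let $I_{\rm ex}$ be the negative log marginal likelihood. As in [1], the supports are not allowed to bind, so we extend the densities of $\boldsymbol\mu$ and $\sigma$ to their whole ranges. For any positive, translation-invariant and scale-equivariant statistic $\hat\sigma$, Fubini's theorem shows that $e^{-I_{\rm ex}}$ integrates to exactly one over $\{\bar{\mathbf x}\in\mathcal M,\ \hat\sigma\in\mathcal S\}$.

Write $|\mathbf M|_+^{-p}$ for $|\mathbf M|^{-p}$ when $\mathbf M$ is positive definite, and for zero otherwise.

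**Theorem 1.** Put $l_k=0$ for $K<k\le J+a$. Let $\tau\sim T/\chi^2_A$. Given $\tau$, let $\mathbf Y$ be the $a\times J$ matrix with independent entries
$$Y_{kj}\sim\mathcal N\{0,\tau/(l_j-l_k)\},\qquad J<k\le J+a .$$
Then
$$
I_{\rm ex}=I_{\rm G}-\log\Phi,\qquad \Phi=\mathbb E\,|\mathbf I_J-\mathbf Y'\mathbf Y|_+^{-1/2}, \tag{9}
$$
where
$$
e^{-I_{\rm G}}=D_0\,\Gamma\Big(\frac A2\Big)\Gamma_J\Big(\frac{n+J}2\Big)\,T^{-A/2}\prod_jl_j^{-(n+J)/2}\prod_{j\le J<k\le K}(l_j-l_k)^{-1/2}. \tag{10}
$$

*Proof.* Put $\mathbf V=\mathbf B(\mathbf I+\mathbf B'\mathbf B)^{-1/2}$. Then $\boldsymbol\Sigma^{-1}=\tau^{-1}(\mathbf I-\mathbf V\mathbf V')$ and $d\mathbf B=|\mathbf I-\mathbf V'\mathbf V|^{-(K+J+1)/2}d\mathbf V$. Integrating out the mean gives
$$
e^{-I_{\rm ex}}=\frac{c_{K,J}}{2\Omega N^{K/2}}\int_0^\infty\frac{d\tau}{\tau}(2\pi\tau)^{-nK/2}\int_{\|\mathbf V\|<1}|\mathbf I-\mathbf V'\mathbf V|^{(n-1)/2}e^{-(\operatorname{tr}\mathbf W-\operatorname{tr}\mathbf V'\mathbf W\mathbf V)/(2\tau)}d\mathbf V .
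$$

Work in the eigenbasis of $\mathbf W$. Write the first $J$ rows of $\mathbf V$ as $\mathbf S_1^{1/2}\mathbf O$ with $\mathbf O$ orthogonal, and the remaining rows as $\mathbf Y_1\mathbf O$. The integrand does not depend on $\mathbf O$. Integrating over $\mathbf O$ replaces $d\mathbf V$ by $\pi^{J^2/2}\Gamma_J(J/2)^{-1}|\mathbf S_1|^{-1/2}d\mathbf S_1\,d\mathbf Y_1$ [14, Ch. 2].

Now replace $\mathbf S_1$ by $\mathbf M=\mathbf I-\mathbf S_1-\mathbf Y_1'\mathbf Y_1$, which has unit Jacobian. Then $|\mathbf I-\mathbf V'\mathbf V|=|\mathbf M|$ and
$$
\operatorname{tr}\mathbf W-\operatorname{tr}\mathbf V'\mathbf W\mathbf V=T+\sum_jl_jM_{jj}+\sum_{j\le J<k\le K}(l_j-l_k)Y_{kj}^2 .
$$
Apart from $|\mathbf S_1|_+^{-1/2}$, the integrand is a Gaussian kernel in $\mathbf Y_1$ times a Wishart kernel in $\mathbf M$ with $n+J$ degrees of freedom. Their total mass is
$$
\Gamma_J\{(n+J)/2\}\prod_j(2\tau/l_j)^{(n+J)/2}\prod_{j\le J<k\le K}\{2\pi\tau/(l_j-l_k)\}^{1/2}.
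$$
The Wishart law is that of the Gram matrix of the last $n+J$ rows of $\mathbf Y$, so $\mathbf S_1$ is distributed as $\mathbf I-\mathbf Y'\mathbf Y$. The remaining kernel is $\tau^{-A/2-1}e^{-T/(2\tau)}$, which has mass $\Gamma(A/2)(2/T)^{A/2}$. Collecting constants gives (9). ∎

Coordinates of this type are classical in approximations to concentrated Bingham distributions [12]. The prior (2) allows the loading magnitudes and directions to be handled together and exactly. The theorem also explains two constants of [1]: $a$ is the number of rows of $\mathbf Y$, and $A$ is the number of degrees of freedom left for $\tau$. Formulas (7) and (10) remain valid for $J=0$, with empty products and $\Phi=1$.

## III. The Kraft sum of the MML87 codelength

Define
$$
\mathcal K_J=\int e^{-I_{87}(\mathbf X)}\,d\mathbf X, \tag{11}
$$
where the integral is over data sets that have a regular solution with $\bar{\mathbf x}\in\mathcal M$ and $\hat\tau^{1/2}\in\mathcal S$. Its value does not depend on the supports. Let $\varphi(\gamma)=(1+\gamma)\log(1+\gamma)-\gamma$.

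**Theorem 2.** For every sequence $J<K<n$,
$$\log\mathcal K_J\ge\frac{Jn}2\varphi(\gamma_N)-\epsilon_P-O(1).$$
If $\limsup\gamma_N<1/8$, then
$$
\log\mathcal K_J=\frac{Jn}2\varphi(\gamma_N)-\frac{J\gamma_N}2-\frac{J^2}2\log(1-\gamma_N)-\epsilon_P+o(1). \tag{12}
$$
In particular, put
$$
\beta_N=\frac{JK^2}N-\log N-\log\log N,\qquad \beta^\ast=\log\frac{\pi^2(J+1)^2}{J}-4\gamma_{\mathrm E}.
$$
Kraft's inequality holds for all large $N$ if $\limsup\beta_N<\beta^\ast$. It fails for all large $N$ if $\liminf\beta_N>\beta^\ast$.

*Proof (sketch).* Equation (6) gives the sufficient statistics explicitly in terms of the estimates. We can therefore integrate over the estimates, as is done for normalised maximum likelihood [13]. This expresses $\mathcal K_J$ as a gamma ratio times a prior expectation. Under the prior, $K\sum_j1/z_j$ is asymptotically $\chi^2_{J^2}$, and the expectation converges to a value of its moment generating function. Appendix A contains the complete argument. ∎

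MML87 thus carries a quantisation allowance of about $\frac12\log K$ nats, and makes an error of about $JK^2/(4N)$ in the opposite direction. For $J=1$ and $N=1000$, the explicit terms of (12) change sign near $K=105$. The mass in (12) comes from strong signals, $z_j\asymp K$, so discarding solutions near the existence threshold does not restore the inequality.

## IV. Fixed dimension: overfitted ranks

From now on the data are generated by (1) with a fixed true rank $J_0$ and true parameter $\boldsymbol\theta_0$. The rank-$J$ model is singular at $\boldsymbol\theta_0$ when $J>J_0$.

**Theorem 3.** Fix $K$, $\boldsymbol\theta_0$ and $J\ge J_0$. The probability that a regular rank-$J$ solution exists has a positive lower limit. On that event,
$$
I_{87}=I_{\rm ex}+O_p(1)=-\log p(\mathbf X\mid\boldsymbol\theta_0)+\Big\{\frac P2-\frac{(J-J_0)(K-J+1)}4\Big\}\log N+O_p(1). \tag{13}
$$

*Proof (sketch).* Each spurious component has $z_j\asymp N^{-1/2}$. Up to bounded terms, $I_{87}-I_{\rm G}$ equals $\frac12\sum_j\log\{z_j/(1+z_j)\}$. This matches $-\log\Phi$, because $\Phi\asymp N^{(J-J_0)/4}$. Appendix B contains the complete argument. ∎

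The coefficient of $\log N$ in $I_{\rm ex}$ is the learning coefficient, whose determination for this model is due to [6]. The new point is that MML87 attains it without being given $J_0$. By contrast, the BIC penalty $\frac P2\log N$ is too large by an unbounded amount.

## V. Growing dimension: closed form and rank selection

With $\tau_0=T/A$ as in (8), define
$$
c_j=1-\tau_0\Big\{\frac{n+J}{l_j}+\sum_{J<k\le K}\frac1{l_j-l_k}\Big\}. \tag{14}
$$

**Theorem 4.** Let $K\to\infty$ at any rate with $K<n$, and let $J\ge J_0$. The signal-to-noise ratios may depend on $N$ arbitrarily. Then all $c_j$ are positive with probability tending to one, and
$$
I_{\rm ex}=I_{\rm G}+\frac12\sum_j\log c_j+o_p(1). \tag{15}
$$

*Proof (sketch).* The matrix $\mathbf I-\mathbf Y'\mathbf Y$ has approximate mean $\operatorname{diag}(c_j)$. Even when $l_J$ lies at the edge of the noise spectrum, $c_J$ is at least of order $\sqrt{\gamma_N}$, and the fluctuations are of smaller order. A negative-moment bound controls the singularity in (9). Appendix B contains the complete argument. ∎

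The theorem covers absent, subcritical, critical, tied and diverging signals with one formula. The method also applies to the usual Gaussian prior.

**Corollary 1.** In Theorem 4, suppose that $\limsup\gamma_N<1$, that $\rho_1$ is bounded, and that the prior makes the entries of $\mathbf B$ independent $\mathcal N(0,1)$. Then (15) holds after the following changes:

- replace $n+J$ by $n-K$, and $A$ by $nK-J(n-J)$, in (10), (14) and $\tau_0$;
- replace the factor $\Gamma_J\{(K+J)/2\}/\Gamma_J(J/2)$ of $D_0$ by $2^{-KJ/2}$;
- add $\frac12\sum_j[l_j/\{(n-K)\tau_0\}-1]$ to the right-hand side.

We return to the Cauchy prior and let $\gamma_N\to\gamma\in(0,1]$. Put $s(\rho)=(1+\rho)(1+\gamma/\rho)$. As in [1], let $\rho^\ast>\sqrt\gamma$ solve $s(\rho^\ast)=(\sqrt{1+\gamma}+\sqrt\gamma)^2$. For $\rho\ge\rho^\ast$, let $z=z(\rho)$ be the larger root of $(1+z)(1+\gamma+\gamma/z)=s(\rho)$. Define
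$$
\begin{aligned}
\Delta(\rho)&=\rho-\log(1+\rho)-\gamma\log(1+\rho/\gamma),\\
\Delta_{87}(\rho)&=(1+\gamma)z-\log(1+z)-\gamma\log(z/\gamma).
\end{aligned}\tag{16}
$$

**Proposition 1.** Let $\rho_1>\dots>\rho_{J_0}>0$ be fixed, and put $\rho_j=0$ for $j>J_0$. For every $J\ge1$, the following hold, with limits of random quantities in probability.

1. $\frac2n\{I_{\rm ex}(J-1)-I_{\rm ex}(J)\}\to\Delta(\max\{\rho_J,\sqrt\gamma\})$.
2. If $\rho_J<\rho^\ast$, the probability of a regular solution tends to zero. If $\rho_J>\rho^\ast$, it tends to one, and $\frac2n\{I_{87}(J-1)-I_{87}(J)\}\to\Delta_{87}(\rho_J)$.
3. On $(\rho^\ast,\infty)$, the function $\Delta_{87}$ increases, and $\Delta_{87}-\Delta$ decreases strictly to $\varphi(\gamma)$.

The proofs of the corollary and the proposition are in Appendix B.

Suppose the candidate ranks are $0,\dots,J_{\max}$, with $J_{\max}\ge J_0$ fixed, and that no signal lies exactly on a threshold. The exact code then asymptotically retains the components whose ratio exceeds the unique positive solution of
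$$
e^{\rho}=(1+\rho)(1+\rho/\gamma)^\gamma .
$$
MML87 retains those with $\rho>\rho^\ast$ and $\Delta_{87}(\rho)>0$. The exact and MML87 thresholds are $1.78$ and $1.98$ at $\gamma=1/2$, and $2.51$ and $3.55$ at $\gamma=1$.

In the simulations of [1], existence of a regular solution nearly always decides retention. This persists in the limit precisely when $\Delta_{87}(\rho^\ast)\ge0$. That value is $0.338$ at $\gamma=1/2$, but $-0.042$ at $\gamma=0.1$.

## VI. Discussion

The two apparent difficulties with MML87 for probabilistic PCA have different consequences. In fixed dimension, the regular local minimum reproduces the exact codelength up to $O_p(1)$ at singular parameters. Once $JK^2$ exceeds about $N\log N$, however, no code has the stated lengths. This does not affect the estimation results of [1], but it matters when $I_{87}$ is compared with codelengths from other model classes. Formula (15) is an alternative for that purpose, and costs $O(JK)$ operations given the eigenvalues.

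Our asymptotic results keep $J$ fixed, although Theorem 1 and identity (18) below hold for every rank with $A>0$. For $\gamma_N\ge1/8$ we prove only the lower bound on the Kraft sum, which suffices for the threshold. We do not claim that $1/8$ is the limit of validity of (12).

## Appendix A. Derivation of the Kraft sum

### A. Exact reduction

Let $\mathcal V$ denote the Vandermonde product. For functions of $\bar{\mathbf x}$ and the eigenvalues, $d\mathbf X$ reduces to [14, Ch. 2–3]
$$
N^{K/2}d\bar{\mathbf x}\ \frac{\pi^{(nK+K^2)/2}}{\Gamma_K(n/2)\Gamma_K(K/2)}\prod_{k\le K}l_k^{(n-K-1)/2}\,\mathcal V(l_1,\dots,l_K)\,d\mathbf l .
$$
Let $\omega_1,\dots,\omega_m$ be the eigenvalues of $\mathbf E/\operatorname{tr}\mathbf E$, where $\mathbf E\sim W_m(n-J,\mathbf I)$. Integrate out the last $m$ eigenvalues at fixed $T$, using the normalisation of the law of $\mathbf E$ and the identity $\Gamma_K(x)=\pi^{Jm/2}\Gamma_J(x)\Gamma_m(x-J/2)$. The resulting density in $(\bar{\mathbf x},l_1,\dots,l_J,T)$ is
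$$
\frac{N^{K/2}\pi^{(nK+J^2)/2}\,T^{\nu/2-1}}{\Gamma_J(n/2)\Gamma_J(K/2)\Gamma(\nu/2)}\prod_jl_j^{(n-K-1)/2}\,\mathcal V(l_1,\dots,l_J)\ \mathbb E\prod_{j}\prod_{k\le m}(l_j-T\omega_k)_+ .
$$

Differentiation of (6) gives
$$
H'(\tau)=h(\mathbf z):=t(\mathbf z)-C\sum_j\frac{\lambda(z_j)}{z_j^2\lambda'(z_j)} .
$$
Let $\mathcal Z=\{z_1>\dots>z_J>\sqrt g,\ h>0\}$. By uniqueness of the regular solution, (6) maps $(0,\infty)\times\mathcal Z$ bijectively onto the values of $(l_1,\dots,l_J,T)$ that admit one. The Jacobian is $\tau^Jh\prod_j\lambda'(z_j)$. Moreover,
$$\lambda'(z)=a(1-g/z^2),\qquad \lambda(z_i)-\lambda(z_j)=a(z_i-z_j)\{1-g/(z_iz_j)\}.$$

Multiply by (7). The scale enters as $d\tau/\tau$, so the integrals over $\bar{\mathbf x}$ and $\tau$ contribute $2\Omega$. Under (2), the ordered signal-to-noise ratios have density
$$
\pi(\mathbf z)=\frac{\pi^{J^2/2}\Gamma_J\{(K+J)/2\}}{\Gamma_J(J/2)^2\Gamma_J(K/2)}\,\mathcal V(\mathbf z)\prod_jz_j^{(m-1)/2}(1+z_j)^{-(K+J)/2}.
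$$
Factor out this density, write $p_j=1/z_j$, and define
$$
w(\mathbf z)=\mathbf 1_{\mathcal Z}\,\frac hA\Big(\frac tA\Big)^{\nu/2-1}\prod_j(1+gp_j)^{(n-K-1)/2}\prod_{i\le j}(1-gp_ip_j)\ \mathbb E\prod_{j}\prod_{k\le m}\frac{\{\lambda(z_j)-t\omega_k\}_+}{az_j}. \tag{17}
$$
We obtain the finite-sample identity
$$
\mathcal K_J=e^{-\epsilon_P}\,D\,\frac{(A/2e)^{\nu/2}(a/2e)^{J(n+m)/2}}{\Gamma(\nu/2)\,\Gamma_J(n/2)}\ \mathbb E_\pi w . \tag{18}
$$

### B. Proof of Theorem 2

Stirling's formula gives
$$
\Gamma_J(u/2)\sim2^{J/2}(2\pi/u)^{J(J+1)/4}(u/2e)^{Ju/2}. \tag{19}
$$
Also $(A/\nu)^{\nu/2}\to e^{-J^2/2}$ and $m\log(N/n)=\gamma_N+o(1)$. Hence
$$
\log\mathcal K_J=\frac{Jn}2\varphi(\gamma_N)-\frac{J\gamma_N}2-\frac{J^2}2\log(1+\gamma_N)-\epsilon_P+\log\mathbb E_\pi w+o(1). \tag{20}
$$

*A bound on $w$.* On $\mathcal Z$ we have $0<h\le t$ and $p_j\le g^{-1/2}$. Since $\nu\ge A$,
$$
\frac hA\Big(\frac tA\Big)^{\nu/2-1}\prod_j(1+gp_j)^{(n-K-1)/2}\le\prod_je^{-(K+1/2)gp_j}\le\prod_j(1+gp_j)^{-m}.
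$$
When the product over $k$ in (17) is nonzero, the arithmetic–geometric mean inequality bounds it by the $m$-th power of
$$
\frac{\lambda(z_j)-t/m}{az_j}=1+\frac{K+C+KJ/m}{a}\,p_j+gp_j^2+\frac gm\,p_j\sum_ip_i\le1+2gp_j+gp_j^2+O(1/m).
$$
The last step uses $p_j/a\le1/m$ and $gp_ip_j\le1$. For $0\le p\le g^{-1/2}$,
$$
\frac{1+2gp+gp^2}{1+gp}=1+gp\,\frac{1+p}{1+gp}\le1+\sqrt g\,p .
$$
Therefore
$$
w\lesssim\mathbf 1_{\mathcal Z}\prod_j(1+\sqrt g\,p_j)^m. \tag{21}
$$

By passing to subsequences, we may assume that $\gamma_N\to\gamma$, and that $K$ is constant or tends to infinity.

*Constant $K$.* Here $\omega_k\to1/m$ in probability and $t/a\to m$, so $w\to1$ pointwise. By (21), $w\lesssim2^{mJ}$. Thus $\mathbb E_\pi w\to1$, which proves (12).

*Growing $K$.* Put $\zeta_j=Kp_j$ and $g_0=\gamma/(1+\gamma)$. The prior density of $\boldsymbol\zeta$ is a convergent constant times
$$|\mathcal V(\boldsymbol\zeta)|\prod_j\zeta_j^{-1/2}(1+\zeta_j/K)^{-(K+J)/2}.$$
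It converges pointwise to the eigenvalue density of $W_J(J,\mathbf I)$, under which $\sum_j\zeta_j\sim\chi^2_{J^2}$.

Fix $\boldsymbol\zeta$. Then $h/A\to1$ and
$$
(t/A)^{\nu/2-1}\to e^{-\sum_j\zeta_j/2},\qquad (1+gp_j)^{(n-K-1)/2}\to e^{(1-2g_0)\zeta_j/2}.
$$
Each factor inside the expectation in (17) is the positive part of $1+(\zeta_j/K)(1+g+gp_j-t\omega_k/a)$. We have $\max_km\omega_k=O_p(1)$, $\sum_k\omega_k=1$ and $t/(aK)\to1-g_0$. The product over $k$ therefore tends to $e^{2g_0\zeta_j}$ in probability, and it is bounded by the mean inequality above. It follows that $w\to e^{g_0\sum_j\zeta_j}$. Fatou's lemma gives $\liminf\mathbb E_\pi w\ge1$, which proves the lower bound.

If $\gamma<1/8$, then $3\sqrt g\le\theta$ eventually, for some $\theta<1$. For $p\le g^{-1/2}$,
$$
(1+\sqrt g\,p)^2\le\min(1+\theta p,\,4)\le(1+p)^{\theta'},
$$
where $\theta'<1$ depends only on $\theta$. By (21), the integrand is at most a constant times
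$$|\mathcal V(\boldsymbol\zeta)|\prod_j\zeta_j^{-1/2}(1+\zeta_j/K)^{-(1-\theta')K/2}.$$
This function decreases in $K$ and is integrable for large $K$. Dominated convergence gives
$$
\mathbb E_\pi w\to(1-2g_0)^{-J^2/2}=\Big(\frac{1+\gamma}{1-\gamma}\Big)^{J^2/2},
$$
and (12) follows from (20).

*The threshold.* For constant $K$, the sum tends to $e^{-\epsilon_P}<1$. Now let $K\to\infty$ and put $x=JK^2/N$. If $x=O(\log N)$, then (12) and $P\sim(J+1)K$ give
$$
4\log\mathcal K_J=x-\log x-\log N-\beta^\ast+o(1).
$$
For $x\le1$ this tends to $-\infty$, because $xN=JK^2\to\infty$. For $x\ge1$, the function $x-\log x$ is increasing, and the right-hand side equals $\beta_N-\beta^\ast+o(1)$ when $\beta_N$ is bounded. Finally, if $x/\log N\to\infty$, the lower bound and $\varphi(\gamma)\ge\gamma^2/3$ give $\mathcal K_J\to\infty$. ∎

## Appendix B. Remaining proofs

### A. Two lemmas on the factor $\Phi$

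**Lemma 1.** Let $Q=\sum_{i\le a}\alpha_i\xi_i^2$, with independent standard normal $\xi_i$ and $\alpha_1\ge\dots\ge\alpha_a>0$. Then $\mathbb E|1-Q|_+^{-3/4}\lesssim a^{3/8}$. If $c>0$ satisfies
$$\sum_{i>J}\alpha_i\le1-c,\qquad \sum_{i>J}\alpha_i^2\le c^2/64,$$
then also $\mathbb E|1-Q|_+^{-3/4}\lesssim c^{-3/4}$.

*Proof.* A bound $\mathbb P(1-x<Q<1)\le Lx$ for all $x>0$ implies $\mathbb E|1-Q|_+^{-3/4}\le4L^{3/4}$. In polar coordinates, $Q$ is $\chi^2_a$ times an independent variable. The density of $\log\chi_a^2$ is $O(\sqrt a)$, so we may take $L\lesssim\sqrt a$.

For the second claim, enlarge $c$ until $\sum_{i>J}\alpha_i=1-c$. Write $Q=Q_1+Q_2$, where $Q_1$ contains the first $J$ terms. Let $F$ and $F_1$ be the distribution functions of $Q$ and $Q_1$. Since $\operatorname{Var}Q_2\le c^2/32$, Chebyshev's inequality gives $F(1-c/2)\ge F_1(c/4)/2$.

Dilation in $\mathbb R^J$ gives $F_1(ux)\le u^{J/2}F_1(x)$ for $u\ge1$. Hence
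$$
F(1)\le F_1(c/4)\,\mathbb E(1+4|1-Q_2|/c)^{J/2}\lesssim F_1(c/4),
$$
because each $L^p$ norm of a centred Gaussian quadratic form is bounded by a multiple of its standard deviation. By Prékopa's theorem [15], $F$ is log-concave. Thus, for $x\le c/2$,
$$
F(1)-F(1-x)\le\log\frac{F(1)}{F(1-x)}\le\frac{2x}c\log\frac{F(1)}{F(1-c/2)}\lesssim\frac xc .
$$
We may therefore take $L\lesssim1/c$. ∎

Put $v_j=\tau_0^2\{(n+J)/l_j^2+\sum_{J<k\le K}(l_j-l_k)^{-2}\}$. Note that $c_j\ge c_J$ and $v_j\le v_J$.

**Lemma 2.** Consider a deterministic sequence of spectra. Let $\mathcal G$ be any set of indices $j$ with $c_j>0$ and $v_j\le c_j^2/1024$. For large $N$,
$$
\mathbb E|\mathbf I-\mathbf Y'\mathbf Y|_+^{-3/4}\lesssim a^{3(J-|\mathcal G|)/8}\prod_{j\in\mathcal G}c_j^{-3/4}. \tag{22}
$$
If $c_J>0$ and $(v_J+1/A)/c_J^2\to0$, then $\Phi\prod_jc_j^{1/2}\to1$.

*Proof.* Condition on $\tau$, and put $\delta=|\tau/\tau_0-1|$. The columns $\mathbf y_j$ of $\mathbf Y$ are independent. Their diagonal covariance matrices $\mathbf D_j$ satisfy $\operatorname{tr}\mathbf D_j=(\tau/\tau_0)(1-c_j)$ and $\operatorname{tr}\mathbf D_j^2=(\tau/\tau_0)^2v_j$. Successive Schur complements give
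$$
|\mathbf I-\mathbf Y'\mathbf Y|=\prod_j(1-Q_j),\qquad Q_j=\mathbf y_j'\Big(\mathbf I_a-\sum_{i<j}\mathbf y_i\mathbf y_i'\Big)^{-1}\mathbf y_j ,
$$
and $\mathbf I-\mathbf Y'\mathbf Y$ is positive definite exactly when every $Q_j<1$.

Fix earlier columns with $Q_1,\dots,Q_{j-1}<1$. The weights of $Q_j$ are the eigenvalues of a positive semidefinite perturbation of $\mathbf D_j$ of rank less than $J$. By interlacing, $\sum_{i>J}\alpha_i\le\operatorname{tr}\mathbf D_j$ and $\sum_{i>J}\alpha_i^2\le\operatorname{tr}\mathbf D_j^2$.

If $j\in\mathcal G$ and $\delta\le c_j/2$, Lemma 1 applies with $c=c_j/2$. In all other cases use its first bound, noting that $a^{3/8}\lesssim c_j^{-3/4}(\sqrt a\,\delta)^{3/4}$ when $\delta>c_j/2>0$. Integrating the columns in reverse order gives (22), multiplied by $\mathbb E(1+\sqrt a\,\delta)^{3J/4}$. This factor is bounded, since $\delta=|A/\chi_A^2-1|$ and $a\lesssim A$.

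Under the final hypothesis, $\mathcal G$ may contain all indices. Given $\tau$, the matrix $\mathbf Y'\mathbf Y$ has mean $(\tau/\tau_0)\operatorname{diag}(1-c_j)$, and its entries have variance at most $2(\tau/\tau_0)^2v_J$. Also $\delta=o_p(c_J)$. Hence $\mathbf I-\mathbf Y'\mathbf Y=\operatorname{diag}(c_j)+o_p(c_J)$, and (22) supplies uniform integrability. ∎

By scale invariance, we take the true residual variance to be one below.

### B. Proof of Theorem 3

By [16], $l_j/n=1+\rho_j+O_p(n^{-1/2})$ for $j\le J_0$. The variables $(l_k-n)/\sqrt n$, $k>J_0$, converge jointly to the eigenvalues of a Gaussian orthogonal ensemble. These are almost surely distinct and have full support. The sufficient condition following (8) has the form $ml_J/T>1+O(n^{-1/2})$, so its probability has a positive lower limit.

For the remaining claims, Skorokhod's representation lets us treat the spectra as deterministic, with distinct limits of the rescaled noise eigenvalues. Put $q=J-J_0$.

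*The order of $\Phi$.* For $j\le J_0$ we have $c_j\to\rho_j/(1+\rho_j)$ and $v_j\to0$. Apply (22) with $\mathcal G=\{1,\dots,J_0\}$. Jensen's inequality then gives $\Phi=O(n^{q/4})$.

For the lower bound, write
$$\mathbf Y'\mathbf Y=\mathbf Y_1'\mathbf Y_1+\tau\mathbf L^{-1/2}\mathbf M_0\mathbf L^{-1/2},$$
where $\mathbf L=\operatorname{diag}(l_1,\dots,l_J)$ and $\mathbf M_0\sim W_J(n+J,\mathbf I)$ is independent of $(\tau,\mathbf Y_1)$. Put $\eta=R/\sqrt n$ for a large constant $R$. With probability at least $1/2$,
$$\|\mathbf Y_1\|^2\le\eta,\qquad n\tau/l_J\le1+\eta,\qquad n\tau/l_j\ge1-\eta\quad(j>J_0).$$
Independently, the spectrum of $\mathbf M_0/n$ lies in $[1-4\eta,1-3\eta]$ with probability bounded below, by the central limit theorem. On both events, $\mathbf I-\mathbf Y'\mathbf Y$ is positive definite and its last $q$ diagonal entries are at most $5\eta$. Hadamard's inequality gives the matching lower bound, so $\Phi\asymp n^{q/4}$.

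*Comparison with MML87.* Equations (6), (7) and (10) give
$$
\begin{aligned}
I_{87}-I_{\rm G}={}&\epsilon_P-\log\frac{D\,(A/2e)^{A/2}(a/2e)^{Ja/2}}{\Gamma(A/2)\Gamma_J\{(n+J)/2\}}+\frac12\sum_j\log\frac{z_j}{1+z_j}\\
&-\frac12\sum_{j\le J<k\le K}\log\frac{l_j-l_k}{a\hat\tau z_j}-\frac A2\log\frac tA-\frac{n+J}2\sum_j\log(1+gp_j).
\end{aligned}
$$
The first logarithm tends to zero by (19). The last two terms sum to
$$\frac C2\Big(1-\frac{n+J}a\Big)\sum_jp_j+O\Big(\frac1n\sum_jp_j^2\Big),$$
which is bounded because $p_j\le g^{-1/2}$.

By (8), $\hat\tau=1+O(n^{-1/2})$. By (6), $1+z_j=\{l_j/(a\hat\tau)\}\{1+O(n^{-1/2})\}$. Together with $z_j>\sqrt g$, this shows that $z_j\to\rho_j$ for $j\le J_0$ and $z_j\asymp n^{-1/2}$ for $j>J_0$. The double sum is therefore bounded, and
$$I_{87}-I_{\rm G}=-\tfrac q4\log n+O(1)=-\log\Phi+O(1).$$

Finally, the fitted mean and covariance are within $O_p(N^{-1/2})$ of the truth, so their log-likelihood is $\log p(\mathbf X\mid\boldsymbol\theta_0)+O_p(1)$. Criterion (5) exceeds the negative log-likelihood by $\frac P2\log N+\frac C2\sum_j\log z_j+O_p(1)$. This gives (13). ∎

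### C. Proof of Theorem 4

Pass to a subsequence along which $\gamma_N$ converges. Put
$$
r=\sqrt{\gamma_N},\quad b=\sqrt{nK},\quad l_+=n(1+r)^2,\quad G_+=\frac r{1+r},\quad G(x)=\sum_{J<k\le K}\frac1{x-l_k}.
$$

For a $W_K(n,\mathbf I)$ matrix with eigenvalues $l_k^0$, the empirical law of $(l^0_k-n)/b$ converges to a rescaled Marchenko–Pastur law, or to the semicircle law if $r\to0$ [17], [18]. Its spectrum lies within $o_p(b)$ of $[n(1-r)^2,l_+]$ [19]. The Marchenko–Pastur law $F_\gamma$ satisfies
$$
\int\frac{dF_\gamma(x)}{s(\rho)-x}=\frac1{\rho+\gamma},\qquad\rho\ge\sqrt\gamma . \tag{23}
$$
Under the natural coupling, $l_{k+J_0}\le l_k^0\le l_k$, whatever the signal strengths. Since $J\ge J_0$, it follows that
$$
l_J\ge l_+-o_p(b),\qquad l_{J+1}\le l_++o_p(b),\qquad \tau_0\le1+o_p(r). \tag{24}
$$
The last bound uses $T\le\sum_{k\le m}l_k^0=nm+O_p(b)$. Also, for fixed $0<\varepsilon\le1$, with probability tending to one,
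$$
G_+-2r\sqrt\varepsilon\le G(l_++\varepsilon b)\le G_+ . \tag{25}
$$
Indeed, $G(l_++\varepsilon b)=r/(u+r)+o_p(r)$, where $u>1$ solves $u+1/u=2+\varepsilon$.

We must extend the upper bound in (25) to the point $l_J$, which may lie at the edge. Fix $\varepsilon\le1/3$ and put $x_i=l_++i\varepsilon b$. Let $\psi$ equal one below $x_1$, vanish above $x_2$, and be linear in between. With $\mathbf u_j$ the sample eigenvectors, Stein's identity [20] states that
$$
\mathbb E\sum_j\psi(l_j)\,\mathbf u_j'\boldsymbol\Sigma^{-1}\mathbf u_j=\mathbb E\sum_j\Big[2\psi'(l_j)+\psi(l_j)\Big\{\frac{n-K-1}{l_j}+2\sum_{k\le K,\,k\ne j}\frac1{l_j-l_k}\Big\}\Big].
$$
This is integration by parts in $l_j$, with the Vandermonde factor removing the boundary terms.

The derivative terms and the paired terms with $k\le J$ are $O\{1/(\varepsilon b)\}=o(r)$. We have $\mathbf u_j'\boldsymbol\Sigma^{-1}\mathbf u_j\le1$. Where $\psi(l_j)>0$, we also have $1-(n-K-1)/l_j\le2G_++2\varepsilon r+1/n$. Hence
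$$
\mathbb E\sum_j\psi(l_j)\{G(l_j)-G_+\}\le J\varepsilon r+o(r).
$$
Where $\psi(l_j)>0$, we have $0\le G(x_3)\le G(l_j)$. Applying (25) at $x_3$ therefore gives
$$
\mathbb E\sum_j\psi(l_j)\{G(l_j)-G(x_3)\}\le5Jr\sqrt\varepsilon+o(r),
$$
and every summand is nonnegative.

By Markov's inequality, outside an event of probability $5J\varepsilon^{1/4}+o(1)$, either $l_J>x_1$, or $l_J\le x_1$ and $G(l_J)-G(x_3)\le\varepsilon^{1/4}r$. In both cases, (24) and (25) yield
$$
G(l_J)\le G_++\varepsilon^{1/4}r,\qquad \frac1{l_J-l_{J+1}}\le\varepsilon^{1/4}r+\frac2{\varepsilon b}.
$$
As $\varepsilon$ is arbitrary, $G(l_J)\le G_++o_p(r)$ and $(l_J-l_{J+1})^{-1}=o_p(r)$.

Now $n/l_++G_+=1-r/(1+r)^2\le1-r/4$. Thus $c_J\ge r/4-o_p(r)$, while
$$
v_J\le\tau_0^2\Big\{\frac{n+J}{l_J^2}+\frac{G(l_J)}{l_J-l_{J+1}}\Big\}=o_p(r^2).
$$
Since $1/A=o(r^2)$, Lemma 2 and Theorem 1 give (15). ∎

### D. Proof of Corollary 1

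In the proof of Theorem 1, the constant $c_{K,J}$ becomes $(2\pi)^{-KJ/2}$ and the exponent of $|\mathbf M|$ becomes $(n-K-J-1)/2$. Thus $\mathbf M$ has $n-K$ degrees of freedom, and $\mathbf Y$ has $n-J$ rows. The expectation defining $\Phi$ acquires the weight $\exp\{-(\operatorname{tr}\mathbf M^{-1}-J)/2\}$, which is at most one on the region of integration.

The changes increase $c_J$ and decrease $v_J$, so the proofs of Lemma 2 and Theorem 4 apply. Under the stated assumptions, $\operatorname{tr}\mathbf M^{-1}=\sum_jl_j/\{(n-K)\tau_0\}+o_p(1)$, and this is bounded in probability. Uniform integrability therefore allows the weight to be taken outside the expectation. ∎

### E. Proof of Proposition 1

By [21], $l_j/n\to s_j=s(\max\{\rho_j,\sqrt\gamma\})$. Also $T=nK+O_p(n)$.

*Part 1.* If $\rho_{J+1}\le\sqrt\gamma$, then (24) and (25) hold, and the proof of Theorem 4 applies even when $J<J_0$. Otherwise $l_J/n$ and $l_{J+1}/n$ have distinct limits. In that case $v_J\to0$, and (23) gives
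$$c_J\to c(\rho_J),\qquad c(\rho):=\frac{\rho^2}{(1+\rho)(\rho+\gamma)}.$$
In either case $\log\Phi=O_p(1)$ and $G(l_J)=O_p(1)$. The latter bound makes $\log\{(l_j-l_k)/n\}$ uniformly integrable over $k$, in probability.

By (10) and Stirling's formula, $\frac2n\{I_{\rm ex}(0)-I_{\rm ex}(J)\}$ converges to $\sum_jf(s_j)$, where
$$
f(s)=s-1-\log s+\gamma\log(\gamma/e)-\gamma\int\log(s-x)\,dF_\gamma(x).
$$
By (23), $f'\{s(\rho)\}=c(\rho)$ for $\rho>\sqrt\gamma$. Hence $f\{s(\rho)\}$ and $\Delta(\rho)$ both have derivative $(\rho^2-\gamma)/\{(1+\rho)(\rho+\gamma)\}$. Both equal $\rho-(1+\gamma)\log\rho+\gamma\log\gamma+o(1)$ as $\rho\to\infty$, so they coincide. This derivative and $\Delta(0)=0$ also show that $\Delta$ has a unique positive zero, which exceeds $\sqrt\gamma$.

*Part 2.* Both bounds in (8) tend to one, which gives the existence claims and $z_j\to z(\rho_j)$. The rank-zero estimate is $\operatorname{tr}\mathbf W/(nK)$, and (6) gives $\operatorname{tr}\mathbf W=\hat\tau\{nK+\sum_j(az_j+C)\}$. Each additional component changes $\frac2n\log(D_0D)$ by $\gamma\log(\gamma/e)+o(1)$. Substitution into (7) yields $\Delta_{87}$.

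*Part 3.* As functions of $s$, the derivatives of $\Delta_{87}$ and $\Delta$ are $z/(1+z)>0$ and $c(\rho)=z_0/(1+z_0)$, where $z_0=\rho^2/\{(1+\gamma)\rho+\gamma\}$. Since $z_0<\rho$,
$$
(1+z_0)(1+\gamma+\gamma/z_0)>(1+z_0)(1+\gamma+\gamma/\rho)=s(\rho).
$$
Thus $z_0$ never lies between or on the two roots of the equation defining $z$. It exceeds the smaller root for large $\rho$, so by continuity $z_0>z$ for all $\rho>\rho^\ast$. Hence $\Delta_{87}-\Delta$ is strictly decreasing. Its limit is $\varphi(\gamma)$, because $(1+\gamma)z=\rho-\gamma+o(1)$. ∎
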